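# Optimal Stability of Graph Scattering Networks with General Diffusion Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering networks cascade diffusion wavelets with a pointwise nonlinearity. When the diffusion kernel is learned, it is usually not self-adjoint. For such kernels with contraction gap $\beta$, the existing stability constant of an $m$-layer network is of order $m\beta^{-3/2}(4\ell+O(1))^{m-2}$, where $\ell=\log_2(1/\beta)$. We show that on graphs with $n\ge18$ nodes, the optimal constant of the modulus network is
$$\beta^{-1}\min\{1,(n\beta)^{-1/2}\}\,\big(3\ell+O(\log\ell)\big)^{(m-2)/2}$$
up to absolute factors. The upper bound also holds for ReLU. For doubly stochastic kernels and both nonlinearities, we determine the base of the exponential exactly.

## 1 INTRODUCTION

Scattering networks model convolutional networks by alternating wavelet filters with a nonlinearity, and their main theoretical asset is provable stability to deformations (Mallat (2012)). Zou & Lerman (2020) carried the construction to graphs. Gama et al. (2019) based it on the diffusion wavelets of Coifman & Maggioni (2006), and bounded the change of the representation in terms of the change of a symmetric diffusion operator. Perlmutter et al. (2023) treated operators that are self-adjoint for a weighted inner product.

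A learned kernel need not have either symmetry. The paper *Graph Scattering Networks with Adaptive Diffusion Kernel*, cited below as [AGSN], therefore considers left-stochastic matrices that contract by a factor $1-\beta$ the signals orthogonal to their stationary distribution. For small $\beta$, its Theorem 4.1 states a bound of order
$$\|\Phi_A(x)-\Phi_{A'}(x)\|\lesssim m\,\beta^{-3/2}N(\beta)^{m-2}\,\|A-A'\|\,\|x\|,\qquad N(\beta)=4\log_2(1/\beta)+O(1).\tag{1}$$
It gives no lower bound, so it leaves open which of these factors are necessary.

In this work we determine the worst case. Theorem 4.1 removes the factor $m$, halves the exponent, and lowers the leading coefficient of the base from 4 to 3. It also replaces $\beta^{-3/2}$ by $\beta^{-1}\min\{1,(n\beta)^{-1/2}\}$. Theorem 4.2 shows that the new prefactor, exponent and leading coefficient are optimal.

The main difficulty is that a single wavelet of a general kernel can have Euclidean norm of order $\beta^{-1/2}$. We construct a norm that is compatible with the nonlinearity and in which each layer costs only $\sqrt{(3+o(1))\log_2(1/\beta)}$.

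Section 2 recalls the tools, and Section 3 defines the transform. Section 4 treats kernels (Sec. 4.1), wavelets (Sec. 4.2) and layers (Sec. 4.3), and then states the stability theorem (Sec. 4.4) and its converse (Sec. 4.5). Section 5 covers related work. All proofs are in the appendix.

## 2 PRELIMINARIES

**Norms:** For $x\in\mathbb R^n$, let $Ux=\frac1n\sum_ux(u)$, $\langle x,y\rangle=U(xy)$ and $\|x\|_2=\langle x,x\rangle^{1/2}$. Products, quotients and inequalities of signals are entrywise. The plain symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, so $\|x\|=\sqrt n\|x\|_2$. A **lattice norm** is a norm for which $|x|\le|y|$ implies that $x$ has no larger norm than $y$.

**Parameters:** The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\beta\le1/4$ and
$$r=1-\beta,\qquad \ell=\log_2(1/\beta),\qquad L=\lceil\ell+\log_2\ell\rceil+2,\qquad M=2\min\{n,1/\beta\}^{1/2}.$$

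**Von Neumann's inequality:** Let $B$ be a Hilbert space operator with $\|B\|\le R$, and let the functions $F_j$ be holomorphic near $\{|z|\le R\}$. Then
$$\sum_j\|F_j(B)h\|^2\le\sup_{|z|=R}\sum_j|F_j(z)|^2\,\|h\|^2.\tag{2}$$
This vector form follows from the unitary dilation of $B/R$ (Sz.-Nagy & Foias (1970), Ch. I).

**Lacunary series:** Integrals over the unit circle $\mathbb T$ use normalized arc length, and $H^2$ is the Hardy space. If $p(z)=b+\sum_jb_jz^{2^j}$ is a polynomial with $\|p\|_{H^2}\le1$, then (Zygmund (1959), Ch. V, §8)
$$\int_{\mathbb T}\exp(c|p|^2)\le C.\tag{3}$$

## 3 GRAPH DIFFUSION SCATTERING TRANSFORM

### 3.1 GRAPH DIFFUSION WAVELETS AND METRICS

Let $\mathcal A_n(\beta)$ be the set of nonnegative $n\times n$ matrices $A$ with unit column sums that have a positive stationary distribution $\pi$ and satisfy
$$\|Ax\|\le(1-\beta)\|x\|\quad\text{for all }x\perp\pi.\tag{4}$$
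This is the gap hypothesis of [AGSN, Proposition 4.2]. Kernels with a gap above $1/4$ belong to $\mathcal A_n(1/4)$. That paper also singles out kernels for which $\pi^\perp$ is invariant. These are the kernels with uniform $\pi$, that is, the doubly stochastic ones.

Put $s_0=0$, $s_{j+1}=2^j$ and $\psi_j(z)=z^{s_j}-z^{s_{j+1}}$. The diffusion wavelets are the matrices $\psi_j(A)$, written $\psi_j$ when $A$ is clear. Define
$$Q(z)=\sum_{j\ge0}|\psi_j(z)|^2,\qquad\Lambda=\max_{|z|=r}Q(z),\qquad\Gamma_-=Q\big((1-2\beta)e^{i\pi/3}\big).$$

We measure perturbations by $d=\|A-A'\|$. This is the quantity estimated in the proof in [AGSN, Appendix A.4], and it is the diffusion distance at time $1/2$ of Gama et al. (2019). The transform is unchanged when kernel and signal are relabeled together, so our bounds apply after any alignment of the nodes.

Without self-adjointness, $d$ cannot be replaced by a distance between the Gram matrices $(A^t)^*A^t$. Indeed, the kernels $rS+\beta\mathbf 1U$ have the same Gram matrices for all permutation matrices $S$, while their transforms already differ for $n=2$ and $x=(1,-1)$.

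### 3.2 GRAPH SCATTERING TRANSFORM

Let $\rho$ be the modulus or the ReLU, and fix a number of scales $J$. For a path $p=(j_1,\dots,j_k)\in\{0,\dots,J-1\}^k$, set
$$x_p=\rho\psi_{j_k}\cdots\rho\psi_{j_1}x,\qquad x_\emptyset=x.$$
For $m\ge2$, the $m$-layer representation is $\Phi_A(x)=(Ux_p)_{|p|\le m-1}$. All our upper bounds are uniform in $J$.

## 4 GENERAL DIFFUSION KERNELS

### 4.1 POWERS OF THE KERNEL

Fix $A\in\mathcal A_n(\beta)$. Let $f=n\pi$ and $\xi=f/\|f\|_2$, and let $P$ be the orthogonal projection onto $f^\perp$. The kernel may expand a signal, but only by moving mass in the direction of $f$.

**Proposition 4.1** *For every signal $y$ and integer $t\ge0$:*

*(i) $\|PA^ty\|_2\le r^t\|Py\|_2$, $\|A^t\|\le M$ and $\|f\|_2\le M$.*

*(ii) $(A^t-fU)y=(I-fU)PA^ty$, and $\|(A^t-fU)y\|_2\le2Mr^t\|Py\|_2$.*

*(iii) $\sum_{s\ge0}|UP(A^s-A^{s+1})y|^2\le\|Py\|_2^2$.*

See Appendix A.1 for the proof.

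### 4.2 DIFFUSION WAVELETS

Since $U\psi_j=0$, each wavelet coefficient splits as
$$\psi_jy=P\psi_jy-(UP\psi_jy)f.\tag{5}$$
The next result controls both parts together without increasing the leading constant.

**Proposition 4.2** *(i) $3\ell-C\le\Gamma_-\le\Lambda\le3\ell+C$.*

*(ii) $\sum_j\|P\psi_jy\|_2^2\le\Lambda\|Py\|_2^2$.*

*(iii) There is an absolute constant $\eta\in(0,1]$ such that*
$$\sum_j\big(\|P\psi_jy\|_2^2+2\eta|UP\psi_jy|^2\big)\le(3\ell+C)\|Py\|_2^2.$$

The proof is in Appendix A.2.

The last term of (5) can be large in Euclidean norm. Appendix A.7 gives kernels with $\|\psi_jP\|^2\ge c\min\{n,1/\beta\}$ for some $j$. Thus the upper frame bound $N(\beta)$ of [AGSN, Proposition 4.2], on which the proof of (1) rests, does not hold on all of $\mathcal A_n(\beta)$. We replace it by bounds in two norms that give less weight to $f$. One is used for differences of signals and the other for the signals themselves.

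**Proposition 4.3** *For a sufficiently large absolute constant $C_0$, set*
$$\Gamma=3L+C_0=3\ell+3\log_2\ell+O(1).$$
*Then $\Gamma\ge\Lambda$, and every $A\in\mathcal A_n(\beta)$ admits lattice norms $\|\cdot\|_X,\|\cdot\|_Y\le\|\cdot\|_2$ with the following properties.*

*(i) For all $h$, $|Uh|\le C\|h\|_X$ and $\sum_j\|\psi_jh\|_X^2\le\Gamma\|h\|_X^2$. If $Uh=0$, then $\|A^th\|_X\le3r^t\|h\|_2$.*

*(ii) For all $y$, $\|A^ty\|_2\le12M\|y\|_Y$. If $y\ge0$, then $\sum_j\|\psi_jy\|_Y^2\le\frac34\Gamma\|y\|_Y^2$.*

The norms are constructed in Appendix A.3.

### 4.3 PROPAGATION THROUGH THE LAYERS

After the first layer all signals are nonnegative, whereas their differences are not. Signals therefore obey a smaller growth rate than perturbations, and this removes the factor $m$ from (1).

**Proposition 4.4** *For every $k\ge0$,*
$$\sum_{|p|=k}\|Px_p\|_2^2\le\Lambda^k\|x\|_2^2,\qquad\sum_{|p|=k}\|x_p\|_Y^2\le4\big(\tfrac34\Gamma\big)^k\|x\|_2^2.$$
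*If $A$ is doubly stochastic, then $\sum_{|p|=k}\|x_p\|_2^2\le4(\tau\Lambda)^k\|x\|_2^2$ for an absolute constant $\tau<1$.*

The proof is in Appendix A.4.

### 4.4 STABILITY ANALYSIS

We first perturb a single wavelet decomposition. Primes mark objects attached to $A'$.

**Lemma 4.1** *Let $A,A'\in\mathcal A_n(\beta)$, $a=\|y\|_{Y'}$ and $b=\|P'y\|_2$. Then*
$$\sum_j\|(\psi_j(A)-\psi_j(A'))y\|_X^2\le C(Md/\beta)^2(a^2+ab).$$
*If both kernels are doubly stochastic, then $\sum_j\|\psi_j(A)-\psi_j(A')\|\le4d/\beta$.*

The lemma is proved in Appendix A.5. Combined with the preceding propositions, it yields our main result.

**Theorem 4.1** *Let $\rho$ be the modulus or the ReLU, and let $A,A'\in\mathcal A_n(\beta)$. For all $m\ge2$, all $J$ and all $x\in\mathbb R^n$,*
$$\|\Phi_A(x)-\Phi_{A'}(x)\|\le\frac C\beta\min\Big\{1,\frac1{\sqrt{n\beta}}\Big\}\,\Gamma^{(m-2)/2}\,\|A-A'\|\,\|x\|.\tag{6}$$
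*If both kernels are doubly stochastic, then*
$$\|\Phi_A(x)-\Phi_{A'}(x)\|\le\frac{C}{\beta\sqrt n}\,\Lambda^{(m-2)/2}\,\|A-A'\|\,\|x\|.\tag{7}$$

The proof is in Appendix A.6. In (6) the two stationary distributions may differ, and no lower bound on their entries is needed.

### 4.5 OPTIMALITY

Let $K_n(\beta,m)$ be the least $K$ such that $\|\Phi_A(x)-\Phi_{A'}(x)\|\le K\|A-A'\|\|x\|$ for all $A,A'\in\mathcal A_n(\beta)$, all $J$ and all $x$. Define $K_n^{\rm ds}(\beta,m)$ in the same way for doubly stochastic kernels.

**Theorem 4.2** *Let $m\ge2$.*

*(i) For the modulus and every $n\ge18$,*
$$K_n(\beta,m)\ge\frac c\beta\min\Big\{1,\frac1{\sqrt{n\beta}}\Big\}\,\Gamma_-^{(m-2)/2}.$$

*(ii) For both the modulus and the ReLU,*
$$\sup_n\sqrt n\,K_n^{\rm ds}(\beta,m)\ge\frac c\beta\,\Lambda^{(m-2)/2}.$$

The examples are built in Appendix A.7. By (ii), the constant in (7) is optimal up to an absolute factor, simultaneously for all gaps and depths. In (i), the bases $\Gamma_-$ and $\Gamma$ differ by $O(\log\ell)$. The two bounds therefore agree up to an absolute factor when $m\le\ell/\log_2\ell$, and their bases agree to leading order at every depth. In particular, exponential growth in depth really occurs, even after mean pooling.

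## 5 RELATED WORKS

The closest work is [AGSN], whose setting we use. Learned diffusion for scattering is also studied by Tran et al. (2025). The layer-by-layer comparison of two networks follows Gama et al. (2019), and weighted norms for asymmetric wavelets appear in Perlmutter et al. (2023). Chew et al. (2022) cover directed graphs through a self-adjoint Laplacian, and Koke & Kutyniok (2022) allow normal operators. For positive self-adjoint kernels the wavelets are nonexpansive and the known bounds are polynomial in depth. Theorem 4.2 shows that this does not extend to general kernels. The use of positivity to limit propagated energy appears in Zou & Lerman (2020).

Square functions of operator powers are well understood for Ritt operators (Le Merdy (2014)), but our kernels satisfy no uniform Ritt condition. Several of our devices are classical:

- The extremal role of cube roots of unity under doubling goes back to Gelfond (1968).
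- The analytic cut-off in Appendix A.2 is a standard tool of Hardy space interpolation (see Kislyakov (1999)).
- The weight in Appendix A.3 combines Schur's test with a Rubio de Francia type series.
- The kernels in Appendix A.7 have the PageRank form.

## 6 CONCLUSIONS

We determined how the stability of diffusion scattering with general kernels depends on gap, size and depth. Two finer questions remain for kernels that are not doubly stochastic. We do not know whether the term $3\log_2\ell$ in $\Gamma$ is necessary, and our matching lower bound covers only the modulus. We have not optimized the absolute constants, so the comparison with (1) concerns small $\beta$. The lower bounds are worst-case statements about small perturbations, and particular learned kernels may be much more stable.

## A APPENDIX

We repeatedly use two consequences of $r^s\le e^{-\beta s}$:
$$\sum_{j:\,s_j\ge1/(2\beta)}r^{s_j}\le C,\qquad\sum_jr^{s_j}\le C\ell.\tag{8}$$

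### A.1 PROOF FOR PROPOSITION 4.1

**Proof:** Let $\alpha_t=\langle A^ty,\xi\rangle$. Since $A\xi=\xi$, we have $APA^ty=PA^{t+1}y+(\alpha_{t+1}-\alpha_t)\xi$. Hence (4) gives
$$\|PA^{t+1}y\|_2^2+|\alpha_{t+1}-\alpha_t|^2\le r^2\|PA^ty\|_2^2.$$
Dividing by $r^{2t+2}$ and telescoping,
$$r^{-2t}\|PA^ty\|_2^2+\sum_{s<t}r^{-2s-2}|\alpha_{s+1}-\alpha_s|^2\le\|Py\|_2^2.\tag{9}$$
This proves the first claim in (i). By Cauchy–Schwarz it also gives $|\alpha_t-\alpha_0|\le\beta^{-1/2}\|Py\|_2$. As $\|PA^ty+\alpha_0\xi\|_2\le\|y\|_2$, we obtain $\|A^t\|\le1+\beta^{-1/2}$. Each column of $A^t$ has Euclidean norm at most 1, so also $\|A^t\|\le\sqrt n$. Thus $\|A^t\|\le M$.

The identity in (ii) follows from $UA=U$ and $(I-fU)f=0$. It shows that $A^t\to fU$, so $\|f\|_2=\|fU\|\le M$. Then $\|I-fU\|\le2M$, which completes (ii).

Finally, $UPA^ty=Uy-\alpha_tU\xi$ and $|U\xi|\le1$, so (iii) follows from (9). ∎

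### A.2 PROOF FOR PROPOSITION 4.2

**Proof:** (i) For $|z|=1$ and $j\ge1$, put $w=z^{s_j}$ and $u_j=|\psi_j(z)|^2\in[0,4]$. Then
$$2u_j+u_{j+1}=2|1-w|^2+|1-w^2|^2=9-|1+w+w^2|^2\le9.$$
Summing over $j$ and applying the maximum principle, we get for integers $0\le a\le b$
$$\sum_{a<j\le b}|\psi_j(z)|^2\le3(b-a)+\tfrac43\qquad(|z|\le1).\tag{10}$$

For $|z|\le r$, take $a=\lceil\log_2(2/|1-z|)\rceil$ and $b=\lceil\ell\rceil+1\ge a$. The terms with $j\le a$ sum to at most $C$, because $|\psi_j(z)|\le2^j|1-z|$. The terms with $j>b$ sum to at most $C$ by (8). Therefore
$$Q(z)\le3\ell+3\log_2|1-z|+C\qquad(|z|\le r),\tag{11}$$
and $\Lambda\le3\ell+C$.

Now let $z=(1-2\beta)e^{i\pi/3}$ and $j\ge2$. Then $z^{s_j}$ is $\gamma=(1-2\beta)^{s_j}$ times a primitive cube root of unity, so
$$|\psi_j(z)|^2=\gamma^2(1+\gamma+\gamma^2)\ge3\gamma^4\ge3(1-8\beta s_j).$$
Summing over $2\le j\le\ell$ gives $\Gamma_-\ge3\ell-C$. The maximum principle gives $\Gamma_-\le\Lambda$.

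(ii) Let $B$ be the restriction of $PA$ to the complexification of $f^\perp$. Then $\|B\|\le r$. Since $PA=PAP$, we have $P\psi_j(A)=\psi_j(B)P$. Now apply (2).

(iii) On the unit disc, let $G(z)=(\log\frac6{1-z})^{1/2}$ with principal branches. It satisfies
$$1\le\ln\frac6{|1-z|}\le|G(z)|^2\le\ln\frac6{|1-z|}+\frac\pi2.$$
By (11), $Q+|G|^2\le3\ell+C$ on $|z|\le r$. So for real $h\perp f$, (2) gives
$$\sum_j\|\psi_j(B)h\|_2^2+\|G(B)h\|_2^2\le(3\ell+C)\|h\|_2^2.$$
It remains to prove $\sum_j|U\psi_j(B)h|^2\le C\|G(B)h\|_2^2$. By duality it suffices to show
$$|Up(B)h|\le C\|G(B)h\|_2\tag{12}$$
for every finite sum $p=\sum_ja_j\psi_j$ with real $a_j$ and $\sum_ja_j^2\le1$.

We have $p=a_0+\sum_j(a_{j+1}-a_j)z^{2^j}$, so $\|p\|_{H^2}\le\sqrt5$. By (3), there is an absolute $\kappa$ with $\int_{\mathbb T}\exp(3|p|^2/\kappa^2)\le C$. Let $F=p/(\kappa G)$, a bounded holomorphic function. On $\mathbb T$, put
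$$u=(|F|-1)_+,\qquad v=u/(1-z).$$
Wherever $u>0$ we have $|G|<|p|/\kappa$, and hence $|1-z|^{-2}\le\exp(2|p|^2/\kappa^2)$. Also $u^2\le|p|^2/\kappa^2\le\exp(|p|^2/\kappa^2)$. Thus $\int_{\mathbb T}|v|^2\le C$.

Let $v_t$ be the Fourier coefficients of $v$, and set $T=2\sum_{t\ge0}v_tz^t$, so that $\|T\|_{H^2}\le C$. Since $u$ is real, $\bar v=-zv$, which means $\overline{v_t}=-v_{-t-1}$. Hence, almost everywhere on $\mathbb T$,
$$\operatorname{Re}\big((1-z)T\big)=\tfrac12(1-z)(T-\bar z\bar T)=(1-z)v=u.$$
The $H^2$ function $W=1+(1-z)T$ therefore has real part at least 1 in the disc, and $|W|\ge1+u\ge|F|$ on $\mathbb T$. So $F_1=F/W$ is holomorphic and bounded by 1, and
$$F=F_1+(1-z)F_2,\qquad F_2=F_1T,\qquad\|F_2\|_{H^2}\le C.$$

Let $h'=G(B)h$. By (2), $|UF_1(B)h'|\le\|h'\|_2$. Expanding $F_2$ in its Taylor series and using Proposition 4.1(iii), we get
$$|UF_2(B)(I-B)h'|\le\|F_2\|_{H^2}\Big(\sum_t|UB^t(I-B)h'|^2\Big)^{1/2}\le C\|h'\|_2.$$
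Since $p(B)h=\kappa F(B)h'$, this proves (12). ∎

### A.3 PROOF FOR PROPOSITION 4.3

**Proof:** We have $4\ell/\beta\le2^L\le8\ell/\beta$, so $r^{2^L}\le e^{-4\ell}\le\beta^5$. Proposition 4.1(ii) gives $\|\psi_j\|\le4Mr^{s_j}$, and hence
$$\sum_{j>L}\|\psi_j\|^2\le C\beta^9.\tag{13}$$

**An auxiliary norm.** Define
$$g=\mathbf 1+\beta^6\sum_{t\ge0}(1-\beta^2)^t(A^*)^tf,\qquad\|h\|_w^2=U(h^2g/f).$$
Since $A^*\mathbf 1=\mathbf 1$ and $Af=f$,
$$(1-\beta^2)A^*g\le g,\qquad U(f(g-\mathbf 1))=\beta^4\|f\|_2^2\le\beta^2.$$
From $g\ge\mathbf 1$ and $g\ge\beta^6f$ we get
$$|Uh|\le\|h\|_w,\qquad\|h\|_2\le\beta^{-3}\|h\|_w.\tag{14}$$

Suppose $Uh=0$. Then $\langle h,f\rangle_w=U(h(g-\mathbf 1))$, which is at most $\beta\|h\|_w$ in absolute value by Cauchy–Schwarz. Also $\|f\|_w^2\le1+\beta^2$. So for such $h$ and real $a$,
$$\|h+af\|_w^2\le(1+\beta)\|h\|_w^2+2a^2.\tag{15}$$

For any $h$, Cauchy–Schwarz in each row gives $(Ah)^2\le f\cdot A(h^2/f)$. Hence $\|Ah\|_w^2\le U((A^*g)h^2/f)\le R^2\|h\|_w^2$, where $R=(1-\beta^2)^{-1/2}$.

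For $j\le L$, the polynomial $\psi_j$ has degree at most $2^L$. The maximum principle outside the disc and (10) give
$$\max_{|z|=R}\sum_{j\le L}|\psi_j(z)|^2\le R^{2^{L+1}}(3L+6)\le e^{16\beta\ell}(3L+6)\le3L+C,$$
because $\beta\ell L\le C$. By (2),
$$\sum_{j\le L}\|\psi_jh\|_w^2\le(3L+C)\|h\|_w^2.\tag{16}$$

**The norm $X$.** With $\eta$ from Proposition 4.2, set
$$\|h\|_X^2=\min_{h=h_1+h_2}\big(\|h_1\|_2^2+\eta\|h_2\|_w^2\big)=U\Big(\frac{h^2}{1+f/(\eta g)}\Big).$$
This is a lattice norm with $\|h\|_X\le\|h\|_2$ and $\|f\|_X\le2$. By (14), $|Uh|\le C\|h\|_X$ and $\|h\|_2\le C\beta^{-3}\|h\|_X$. If $Uh=0$, then $A^th=PA^th-(UPA^th)f$, so $\|A^th\|_X\le3r^t\|h\|_2$.

Now take the minimizing decomposition of an arbitrary $h$. By (5),
$$\psi_jh=P\psi_jh_1+\big[\psi_jh_2-(UP\psi_jh_1)f\big].$$
Use this as a trial decomposition, noting that $U\psi_jh_2=0$. By (15), Proposition 4.2(iii) and (16),
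$$\begin{aligned}\sum_{j\le L}\|\psi_jh\|_X^2&\le\sum_j\big(\|P\psi_jh_1\|_2^2+2\eta|UP\psi_jh_1|^2\big)+\eta(1+\beta)\sum_{j\le L}\|\psi_jh_2\|_w^2\\&\le(3L+C)\|h\|_X^2.\end{aligned}$$
By (13), the remaining scales contribute at most $C\beta^9\|h\|_2^2\le C\|h\|_X^2$. This proves (i).

**The norm $Y$.** Set
$$\|y\|_Y=\inf\Big\{\|z\|_2+\frac a{12M}:\ z\in\mathbb R^n_{\ge0},\ a\ge0,\ |y|\le z+a\xi\Big\}.$$
This is a lattice norm bounded by $\|\cdot\|_2$. For admissible $z$ and $a$,
$$|A^ty|\le A^tz+a\xi\le|PA^tz|+(a+M\|z\|_2)\xi.$$
The first inequality gives $\|A^ty\|_2\le12M\|y\|_Y$.

If $y\ge0$, then $|\psi_jy|\le\max(A^{s_j}y,A^{s_{j+1}}y)$. The second inequality then gives
$$|\psi_jy|\le\max\big(|PA^{s_j}z|,|PA^{s_{j+1}}z|\big)+(a+M\|z\|_2)\xi.$$
Hence $\|\psi_jy\|_Y\le(\sqrt2+\frac1{12})\|y\|_Y\le\frac32\|y\|_Y$. We use this for $j\le L$. For $j>L$ we use (13) and $\|y\|_2\le12M\|y\|_Y$. Together,
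$$\sum_j\|\psi_jy\|_Y^2\le\big(\tfrac94L+C\big)\|y\|_Y^2.$$
Taking $C_0$ large proves (ii), and also $\Gamma\ge\Lambda$. ∎

### A.4 PROOF FOR PROPOSITION 4.4

**Proof:** Since $\xi>0$, we have $\rho(a\xi)=\rho(a)\xi$ for real $a$. As $\rho$ is nonexpansive, it does not increase the distance to the line $\mathbb R\xi$. That is, $\|P\rho(y)\|_2\le\|Py\|_2$. Iterating Proposition 4.2(ii) gives the first bound.

The second bound follows by iterating Proposition 4.3(ii), using $0\le\rho(y)\le|y|$. In the first layer we split $x$ into its positive and negative parts, which costs the factor 4.

For the third bound, the same iteration applies once we show that $\Sigma:=\sum_j\|\psi_jy\|_2^2\le\tau\Lambda$ whenever $y\ge0$ and $\|y\|_2=1$. Let $\mu=Uy$. Here $f=\mathbf 1$ and $\psi_j=P\psi_j$, so
$$\Sigma\le(1-\mu^2)\Lambda.\tag{17}$$
By positivity, $\langle PA^sy,PA^ty\rangle=\langle A^sy,A^ty\rangle-\mu^2\ge-\mu^2$. Hence
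$$-\langle PA^sy,PA^ty\rangle\le\min\{\mu^2,r^{s+t}\}\le\mu r^{(s+t)/2}.$$
Expanding the squares and using (8), we get
$$\Sigma\le\Lambda_0+C\mu\ell,\qquad\Lambda_0=\sum_j(r^{2s_j}+r^{2s_{j+1}}).$$
No difference $s_{j+1}-s_j$ is divisible by 3, so
$$\Lambda\ge Q(re^{2\pi i/3})=\Lambda_0+\sum_jr^{s_j+s_{j+1}}\ge\Lambda_0+c\ell.$$
Thus $\Sigma\le\Lambda-(c-C\mu)\ell$. Since $\Lambda\le C\ell$, this proves the claim for $\mu$ below an absolute threshold. Above that threshold we use (17). ∎

### A.5 PROOF FOR LEMMA 4.1

**Proof:** Let $E=A-A'$. Since $UE=0$, Proposition 4.3(i) gives $\|A^sEh\|_X\le3dr^s\|h\|_2$.

Put $y_t=(A')^ty$ and $y_\infty=\lim_ty_t$. By Propositions 4.3(ii) and 4.1(ii), $\|y_t\|_2\le12Ma$ for $t\le\infty$, and
$$\|y_t-y_\infty\|_2\le\min\{24Ma,\,2Mr^tb\}\le7M\sqrt{ab}\,r^{t/2}.$$
Define
$$\Delta_t=(A^t-(A')^t)y=\sum_{s<t}A^sEy_{t-1-s},\qquad\Delta_\infty=\sum_{s\ge0}A^sEy_\infty.$$
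Then $\|\Delta_t\|_X\le36Mdat$, and
$$\|\Delta_t-\Delta_\infty\|_X\le CMd\Big(\sqrt{ab}\sum_{s<t}r^{s+(t-1-s)/2}+a\sum_{s\ge t}r^s\Big)\le\frac{CMd}\beta\big(a+\sqrt{ab}\big)r^{t/2}.$$

We must bound $\sum_j\|\Delta_{s_j}-\Delta_{s_{j+1}}\|_X^2$. By the first estimate, the terms with $s_{j+1}\le1/\beta$ sum to at most $C(Mda/\beta)^2$. The other terms have $s_j\ge1/(2\beta)$. By the second estimate and (8), they sum to at most $C(Md/\beta)^2(a^2+ab)$.

For doubly stochastic kernels and $t\ge1$, $A^t-(A')^t=(AP)^t-(A'P)^t$ has norm at most $tr^{t-1}d$. Therefore
$$\sum_j\|\psi_j(A)-\psi_j(A')\|\le2d\sum_j2^jr^{2^j-1}\le4d\sum_{t\ge0}r^t=4d/\beta.\qquad∎$$

### A.6 PROOF FOR THEOREM 4.1

**Proof:** Let $x_p$ and $x_p'$ be the signals propagated from $x$ by $A$ and $A'$. Put $D_k^2=\sum_{|p|=k}\|x_p-x'_p\|_X^2$, so that $D_0=0$. Entrywise,
$$|x_{(p,j)}-x'_{(p,j)}|\le|\psi_j(A)(x_p-x_p')|+|(\psi_j(A)-\psi_j(A'))x_p'|.$$
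By Proposition 4.4, Cauchy–Schwarz and $\Lambda\le\Gamma$,
$$\sum_{|p|=k}\big(\|x'_p\|_{Y'}^2+\|x'_p\|_{Y'}\|P'x_p'\|_2\big)\le6\big(\tfrac34\big)^{k/2}\Gamma^k\|x\|_2^2.$$
Since $X$ is a lattice norm, Proposition 4.3(i) and Lemma 4.1 give
$$D_{k+1}\le\sqrt\Gamma\,D_k+\frac{CMd}\beta\big(\tfrac34\big)^{k/4}\Gamma^{k/2}\|x\|_2.$$
Dividing by $\Gamma^{k/2}$ and summing the geometric series,
$$D_k\le\frac{CMd}\beta\,\Gamma^{(k-1)/2}\|x\|_2.$$

Because $|Uh|\le C\|h\|_X$, we have $\|\Phi_A(x)-\Phi_{A'}(x)\|^2\le C\sum_{k<m}D_k^2$. Since $\Gamma\ge\Lambda\ge(1+r)^2>3$, the bounds on $D_k^2$ sum to at most twice the last one. Finally, $M\|x\|_2=2\min\{1,(n\beta)^{-1/2}\}\|x\|$, which gives (6).

For doubly stochastic kernels, define $D_k$ with $\|\cdot\|_2$ instead. Proposition 4.2(ii) and the last assertions of Proposition 4.4 and Lemma 4.1 give
$$D_{k+1}\le\sqrt\Lambda\,D_k+\frac{8d}\beta(\tau\Lambda)^{k/2}\|x\|_2.$$
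The same summation proves (7). ∎

### A.7 PROOF FOR THEOREM 4.2

**Proof:** Put $k=m-1$. We build a background signal that keeps $\rho$ in its linear regime for $k-1$ layers, so that an oscillating perturbation is amplified at the full rate. In layer $k$ the background vanishes on part of the graph, and there $\rho$ converts the oscillation into a change of the mean.

**Step 1: the kernel.** Partition the nodes into $V_1,V_2,V_3$ with $|V_2|=|V_3|\ge n/6$. Let $\pi>0$ give mass $1/3$ to each class and be uniform on $V_2\cup V_3$, and put $f=n\pi$.

Let $S$ be a permutation matrix that preserves the classes, fixes $f$, and splits $V_2\cup V_3$ into cycles of even length $q$. On each cycle we use positions $u\in\mathbb Z_q$, with $(Sh)(u)=h(u-1)$. For $\lambda\in[1/2,1)$, let
$$A=\lambda S+(1-\lambda)fU,\qquad\text{so that}\qquad\psi_j(A)=\psi_j(\lambda S)(I-fU).$$
If $y\perp f$, then $Sy\perp f$ and $Uy=\langle y,P\mathbf 1\rangle$. Since $\|P\mathbf 1\|_2^2=1-\|f\|_2^{-2}$,
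$$\|Ay\|_2^2\le\big[\lambda^2+(1-\lambda)^2(\|f\|_2^2-1)\big]\|y\|_2^2.\tag{18}$$

Step 5 makes the bracket strictly smaller than $r^2$. We perturb by a matrix $E$ with $UE=0$ and $E\mathbf 1=0$. The entries of $A$ are positive, and the stationary distribution depends continuously on a positive kernel. Hence $A+\epsilon E\in\mathcal A_n(\beta)$ for small $|\epsilon|$, and this kernel is doubly stochastic if $f=\mathbf 1$.

Fix a primitive $q$-th root of unity $\zeta$, and let $\hat h$ be the average of $h(u)\zeta^u$ over $V_2$. Then $\hat h=0$ if $Sh=h$, and
$$\widehat{\psi_j(A)h}=\psi_j(\lambda\zeta)\hat h.$$
On each cycle, let $\sigma(u)=1$ if $\arg\zeta^u\in[0,\pi)$ and $\sigma(u)=-1$ otherwise. Then $\sigma$ sums to zero on each cycle, and $|\hat\sigma|=2/(q\sin(\pi/q))\ge1/2$.

Let $t=s_{j_1}$ be the least power of two with $\lambda^t\le1/4$. Then
$$\lambda^t>\tfrac1{16},\qquad t\ge\tfrac3{4(1-\lambda)},\qquad\|\psi_{j_1}(\lambda S)^{-1}\|\le\tfrac1{\lambda^t(1-\lambda^t)}\le22.$$

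**Step 2: amplification.** Identify triples with signals that are constant on the three classes. For $l\ge0$, define
$$b^{(l)}=\Big(3^l,-\tfrac{3^l-(-1)^l}2,-\tfrac{3^l+(-1)^l}2\Big)\ \text{ for the modulus},\qquad b^{(l)}=\Big(\tfrac{3^l+1}2,\tfrac{3^l-1}2,-3^l\Big)\ \text{ for ReLU}.$$
In both cases $b^{(0)}=(1,0,-1)$. For $l\ge1$, the triple $b^{(l)}$ has no zero entry, and direct computation gives
$$(I-fU)\rho(fb^{(l)})=fb^{(l-1)}.\tag{19}$$

Suppose that $x$ and $E$ satisfy the following two conditions.

- The signal $w=\psi_{j_1}(A)x$ has the same zero set as $b^{(k-1)}$, and $\rho(w)=\rho(fb^{(k-1)})$.
- $E$ maps $S$-invariant signals to $S$-invariant signals.

Fix $J>j_1$ and a path $p=(j_1,j_2,\dots,j_k)$. Let $w_l(\epsilon)$ be the input of $\rho$ in layer $l$ for the kernel $A+\epsilon E$. By (19) and $\psi_j(\lambda)>0$, the signal $w_l(0)$ is a positive multiple of $fb^{(k-l)}$ for $l\ge2$. So $w_l(0)$ has no zeros for $l<k$, while $w_k(0)$ vanishes exactly on $V_2$.

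It follows that each $w_l(\epsilon)$ with $l\le k$ is a polynomial in $\epsilon$ near 0. Writing a dot for the derivative at 0, we have for $l<k$
$$\dot w_{l+1}=\psi_{j_{l+1}}(A)\big(\rho'(w_l(0))\dot w_l\big)+(\text{an }S\text{-invariant signal}).$$
The last term comes from differentiating the filter, which acts on the $S$-invariant signal $\rho(w_l(0))$. For $2\le l<k$, the factor $\rho'(w_l(0))$ is a constant $\pm1$ on $V_2$.

Let $\theta=|\widehat{\rho'(w)\dot w_1}|$ if $k\ge2$, and let $\theta$ be the average of $|\dot w_1|$ over $V_2$ if $k=1$. Since $U(\mathbf 1_{V_2}|h|)\ge|\hat h|/6$, in both cases
$$U(\mathbf 1_{V_2}|\dot w_k|)\ge\frac\theta6\prod_{l=2}^k|\psi_{j_l}(\lambda\zeta)|.$$

Consider the coefficient $\phi_p(\epsilon)=U\rho(w_k(\epsilon))$. Outside $V_2$, the first-order terms cancel in a second difference. On $V_2$ we use $\rho(a)+\rho(-a)\ge|a|$. So for small $\epsilon>0$,
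$$\phi_p(\epsilon)+\phi_p(-\epsilon)-2\phi_p(0)\ge\epsilon\,U(\mathbf 1_{V_2}|\dot w_k|)-O(\epsilon^2).$$
If $K$ is a valid stability constant, the left side has $\ell^2$ norm at most $2K\epsilon\|E\|\|x\|$ over $(j_2,\dots,j_k)$. Letting $\epsilon\to0$ and then $J\to\infty$,
$$\sqrt n\,K\ge\frac{\theta}{12\|E\|\|x\|_2}\,Q(\lambda\zeta)^{(k-1)/2}.\tag{20}$$

**Step 3: the modulus.** Split $V_1=V_+\cup V_-$ with $|V_+|\le|V_-|$ and $|V_-|\ge n/6$. Let $S$ fix $V_1$ pointwise, and let $\pi$ be uniform with mass $1/6$ on each part. Then $f$ equals $f_\pm=n/(6|V_\pm|)$ on $V_\pm$, and $f\le2$ outside $V_+$.

Let $w$ be $f|b^{(k-1)}|$ multiplied by $\pm1$ on $V_\pm$ and by $\sigma$ on $V_2\cup V_3$. Then $Uw=0$. Put
$$x_0=\psi_{j_1}(\lambda S)^{-1}w,\qquad\kappa=3^{k-1}/\psi_{j_1}(\lambda),\qquad x=x_0-\kappa f.$$
Then $Ux_0=0$, $\psi_{j_1}(A)x=w$, and $3^{k-1}\le\kappa\le22\cdot3^{k-1}$. Moreover $x_0=\pm\kappa f$ on $V_\pm$, so $x$ vanishes on $V_+$. Since $S$ preserves the complement of $V_+$, we get $\|x\|_2\le C3^{k-1}$.

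Let $\chi(y)$ be the average of $y$ over $V_+$ minus its average over $V_-$. Put $v=\mathbf 1_{V_2}-\mathbf 1_{V_3}$ and $Ey=\chi(y)v$. The conditions of Steps 1 and 2 hold. Also $Av=\lambda v$ and $\|E\|^2\le6(f_++f_-)\le12f_+$.

From $A^sx=\lambda^sS^sx_0-\kappa f$ we get
$$\chi(A^sx)=\kappa\big[(f_++f_-)\lambda^s-(f_+-f_-)\big].$$
The derivative of $(A+\epsilon E)^tx$ at 0 is $\sum_{s<t}\lambda^{t-1-s}\chi(A^sx)\,v$. Subtracting the same expression for $2t$ gives $\dot w_1=\mu v$, where
$$\mu=\kappa\Big[(f_++f_-)\,t\lambda^{t-1}(1-2\lambda^t)+(f_+-f_-)\frac{\lambda^t-\lambda^{2t}}{1-\lambda}\Big]\ge\frac{3^{k-1}f_+t}{32}.$$
If $k\ge2$, then $\rho'(w)\dot w_1=\mu\sigma$ on $V_2$. If $k=1$, then $\theta=\mu$. In both cases $\theta\ge\mu/2$, and (20) yields
$$\sqrt n\,K\ge\frac{c\sqrt{f_+}}{1-\lambda}\,Q(\lambda\zeta)^{(m-2)/2}.\tag{21}$$

**Step 4: the ReLU.** Let each class be a single $q$-cycle, and let $f=\mathbf 1$. Take
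$$w=b^{(k-1)}+\tfrac12\,3^{k-1}\sigma\mathbf 1_{V_3},\qquad x=\psi_{j_1}(\lambda S)^{-1}w.$$
Then $Ux=0$, $\psi_{j_1}(A)x=w$ and $\|x\|_2\le C3^{k-1}$.

Let $E$ restrict a signal to $V_3$, subtract its average there, and copy the result to $V_2$. Then $\|E\|=1$, and $E$ commutes with $S$ and $A$. The conditions of Steps 1 and 2 hold.

By commutation, $\dot w_1=\frac{d\psi_{j_1}}{dz}(\lambda S)Ex$. With $z=\lambda\zeta$, this gives
$$|\widehat{\dot w_1}|=\frac{t\,|1-2z^t|}{|z|\,|1-z^t|}\cdot\frac{3^{k-1}|\hat\sigma|}2\ge\frac{3^{k-1}t}{10}.$$
For $k\ge2$ we have $\rho'(w)=1$ on $V_2$, so $\theta\ge|\widehat{\dot w_1}|$ for every $k$. Thus (21) holds for ReLU with $f_+$ replaced by 1.

**Step 5: parameters.** For (i), use Step 3 with
$$q=6,\quad\zeta=e^{i\pi/3},\quad\lambda=1-2\beta,\quad|V_2|=|V_3|=6\lfloor n/18\rfloor,\quad|V_+|=\lceil\beta n/4\rceil.$$
For $n\ge18$ we have $n/6\le|V_2|\le n/3$ and $|V_+|\le n/6\le|V_-|$. Moreover,
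$$c\min\{n,1/\beta\}\le f_+\le\frac2{3\beta},\qquad\|f\|_2^2\le\frac{f_+}6+\frac32\le\frac1{2\beta}.$$
The bracket in (18) equals $1-4\beta+4\beta^2\|f\|_2^2\le1-2\beta<r^2$, so (21) proves (i).

In this example $\psi_{j_1}Px=w$ and $\|w\|_2^2\ge9^{k-1}f_+/6$. Hence $\|\psi_{j_1}P\|^2\ge c\min\{n,1/\beta\}$, as claimed in Section 4.2.

For (ii), take $n=3q$ with three equal classes, and for the modulus take $|V_+|=|V_-|=q/2$. Then $f=\mathbf 1$, and every $\lambda\in[1/2,r)$ is admissible in (18). Roots of unity of even order are dense in $\mathbb T$, so $\lambda\zeta$ can approach a point of $|z|=r$ at which the continuous function $Q$ equals $\Lambda$. Then (21) proves (ii). ∎
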